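# Integrality Gaps for the Lower Bounded Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower bounded correlation clustering problem, the $n$ vertices of a complete graph with edge labels $+$ and $-$ must be split into clusters of size at least $L$ with as few disagreements as possible. Ji, Dong, Du and Xu formulated it with one variable per pair of vertices, and obtained constant ratios against the linear relaxation on some special graphs. We show that no compact formulation in these variables can do so on general complete graphs, even with the help of the Lasserre hierarchy. For a suitable $L=\Theta(n^{1/3})$ and an absolute constant $c>0$, take any $\exp(cn^{1/12})$ valid linear inequalities in the pair variables, chosen independently of the labels. After $t$ rounds of the hierarchy, the integrality gap is still $\Omega(n^{1/24}/(t+1)^{18})$. In contrast, we give a linear program of polynomial size with additional variables whose gap is constant. We also show that the original relaxation has bounded gap on $M$-positive edge dominant graphs exactly when $M>1/2$.

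**Keywords:** Lower bounded · Correlation clustering · Integrality gap · Lasserre hierarchy

## 1 Introduction

Correlation clustering groups objects using only pairwise judgements of similarity. It is due to Bansal et al. [3]. The input is a complete graph whose edges are labelled $+$ or $-$. One seeks a partition that minimizes the number of disagreements, that is, of positive edges between clusters and negative edges inside clusters.

Most progress on this problem has come from convex relaxations. The standard linear program (LP) has one variable per pair and $O(n^3)$ constraints. Charikar et al. [6] rounded it within a factor of 4, and Chawla et al. [7] within 2.06. Cohen-Addad et al. [8] went below 2 with constantly many rounds of the Sherali–Adams hierarchy. Cao et al. [5] then introduced the cluster LP, and a recent preprint of Azizeddin and Kipouridis [1] reaches a ratio slightly below $4/3$.

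Ji et al. [10] introduced the variant in which each cluster needs at least $L$ vertices. They added one constraint per vertex to the standard LP. Charging against this relaxation, they obtained the ratio 20 on graphs where every vertex has at least four times as many positive as negative edges. They asked about general complete graphs. It is natural to look for a better rounding, for further valid inequalities, or for help from a hierarchy. We prove that these three approaches fail even in combination. We know of no earlier superconstant integrality gap for the problem.

This paper makes three contributions.

(1) The LP of [10] has bounded gap on $M$-positive edge dominant graphs if and only if $M>1/2$ (Theorem 1). On general complete graphs its gap remains $\Omega(n)$ after any fixed number of Lasserre rounds (Theorem 2).

(2) Our main result covers every system of valid linear inequalities in the pair variables that is independent of the labels. For a suitable $L$, if the system has at most $\exp(cn^{1/12})$ members, then its gap after $t$ rounds is $\Omega(n^{1/24}/(t+1)^{18})$ (Theorem 3). No symmetry, sparsity or bound on the coefficients is assumed.

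(3) The restriction to pair variables is necessary. There is an LP of polynomial size with additional variables, and with constraints independent of the labels, whose gap is constant (Theorem 4).

The closest earlier results concern facility location and knapsack. Kolliopoulos and Moysoglou proved Sherali–Adams gaps for the usual LP of lower bounded facility location [11]. They also showed that capacitated facility location needs exponentially many inequalities in its natural variables [12], and extended this to certain relaxations with product variables [13]. Faenza and Sanità [9] proved a size bound for knapsack in its original variables. From [12] we take the plan of showing that one inequality is useful on only a few instances.

Lasserre lower bounds for the knapsack constraint $\sum_i z_i\ge 1/P$ are due to Kurpisz et al. [15] and Kurpisz [14], the latter through polynomial approximation of Boolean functions. Theorem 2 adapts that example. The new difficulty in Theorem 3 is that one solution must satisfy each of exponentially many unknown inequalities after multiplication by every square of low degree.

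Section 2 contains definitions and basic lemmas. Section 3 treats the LP of [10], and Sect. 4 treats arbitrary systems. Section 5 gives the LP with additional variables, and Sect. 6 lists open questions.

## 2 Lower Bounded Correlation Clustering and Its Relaxations

Let $[k]=\{1,\dots,k\}$, $V=[n]$ and $1\le L\le n/2$. We identify a partition of $V$ with the vector $x$ that has $x_{uv}=1$ on separated pairs and $x_{uv}=0$ on the other pairs. We identify a labelled graph $G$ with the indicator vector of its negative edges. Thus every partition is also a labelled graph. The number of disagreements of a partition $P$ is $\|G-P\|$, where $\|\cdot\|$ is the $\ell_1$ norm over unordered pairs.

**Definition 1 (Lower bounded correlation clustering problem [10]).** *A cluster is deficient if it has fewer than $L$ vertices. A partition is feasible if it has no deficient cluster. The problem is to minimize $\|G-P\|$ over feasible partitions $P$. The minimum is denoted by $\mathrm{OPT}(G)$.*

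**Definition 2 ($M$-positive edge dominant graph [10]).** *A labelled graph is $M$-positive edge dominant if the positive degree of every vertex is at least $M$ times its negative degree.*

With $x_{uu}=0$, the relaxation of [10] is the following. Its objective is affine on the unit cube.

$$
\begin{aligned}
\min\quad &\|G-x\|\\
\text{s.t.}\quad &x_{uv}+x_{vw}\ge x_{uw}, &&\forall u,v,w\in V,\\
&\textstyle\sum_{v\in V}(1-x_{uv})\ge L, &&\forall u\in V,\\
&0\le x_{uv}\le 1, &&\forall u,v\in V.
\end{aligned}\tag{1}
$$

**Definition 3 (Valid system).** *A valid system for $(n,L)$ is a finite set $\mathcal A$ of affine functions of $x$ that are nonnegative at every feasible partition.*

As in (1), the system is fixed before the labels are given. Otherwise the single inequality $\|G-x\|\ge \mathrm{OPT}(G)$ would close the gap.

**Definition 4 (Lasserre relaxation [16]).** *The value $\mathrm{Las}_t(\mathcal A,G)$ is the minimum of $\tilde{\mathbb E}\|G-x\|$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2t+2$, taken modulo $x_{uv}^2=x_{uv}$, such that*

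- *$\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le t+1$;*
- *$\tilde{\mathbb E}[gp^2]\ge0$ whenever $g\in\mathcal A$ and $\deg p\le t$.*

The integrality gap of a relaxation is the supremum over $G$ of $\mathrm{OPT}(G)$ divided by the value of the relaxation.

Our functionals will be expectations under probability distributions $\mu$ on partitions, where one partition in the support is infeasible. It then suffices to check that

$$
\mathbb E_\mu[gp^2]\ge 0\qquad\text{for all } g\in\mathcal A,\ \deg p\le t. \tag{2}
$$

This is automatic if $g$ is nonnegative at all partitions. Throughout, we put

$$D=4t+2,\qquad k=4D^2 .$$

We use two auxiliary distributions. Both begin by choosing $i\in[k]$ uniformly.

- The distribution $\nu$ returns a uniform vector of $\{0,1\}^k$ with exactly $i$ ones. It never returns $0$.
- For a finite set $U$, the distribution $\pi_U$ returns a vector of $\{0,1\}^U$ whose coordinates are independently 1 with probability $i/(2k)$.

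We identify sets with their indicator vectors. The first lemma is the standard symmetrization argument, as in Nisan and Szegedy [17].

**Lemma 1.** *Under either $\nu$ or $\pi_U$, every polynomial $Q$ of degree at most $D$ satisfies $|Q(0)|\le 2k\,\mathbb E|Q|$.*

*Proof.* Given $i$, a product of $r$ distinct variables has expectation $\binom ir/\binom kr$ under $\nu$, and $(i/(2k))^r$ under $\pi_U$. Hence $\mathbb E[Q\mid i]=h(i)$ for a polynomial $h$ of degree at most $D$ with $h(0)=Q(0)$.

Let $h^*=\max_{[0,k]}|h|$. Markov's inequality for polynomials gives $|h'|\le 2D^2h^*/k=h^*/2$ on $[0,k]$. Every point of $[0,k]$ is within distance 1 of $[k]$, so $h^*\le\max_{i\in[k]}|h(i)|+h^*/2$. Therefore $|h(0)|\le 2\sum_{i\in[k]}|h(i)|\le 2k\,\mathbb E|Q|$. □

**Lemma 2.** *Let $L\ge2$. Let $G$ be a partition with one cluster of size $L-1$ and $r$ clusters of size $L$, whose other clusters, if any, have size at least $L^2$. Then $\mathrm{OPT}(G)\ge L(L-1)$.*

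*Proof.* Let $S$ be the union of the $r+1$ small clusters, and let $P$ be feasible.

Suppose that at most $r$ clusters of $P$ meet $S$. Choose one vertex uniformly from each small cluster of $G$, independently. Two of them lie together in $P$ and form a disagreement. Any fixed pair is chosen with probability at most $1/(L(L-1))$, so there are at least $L(L-1)$ disagreements.

Otherwise the clusters of $P$ that meet $S$ contain at least $(r+1)L>|S|$ vertices. One of them contains some $u\in S$ and some $v\notin S$. For each $v'$ in the cluster of $v$ in $G$, the pair $uv'$ is a disagreement if $P$ puts $v'$ with $u$, and the pair $vv'$ is a disagreement otherwise. These are at least $L^2$ distinct pairs. □

For a partition $C$, let $C(u)$ be the cluster of $u$, let $s_C(u)=|C(u)|$, and put

$$\delta(C)=\sum_{u\in V}\max\{L-s_C(u),0\}.$$

**Lemma 3.** *Let $x$ satisfy the constraints of (1), and let $\lambda=\|G-x\|$. There is a partition $C$, possibly infeasible, with $\|G-C\|\le3\lambda$, $\|x-C\|\le4\lambda$ and $\delta(C)\le8\lambda$.*

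*Proof.* By [7], for every $x$ in the unit cube that satisfies the triangle inequalities there is a partition $C$ with $\|G-C\|\le2.06\|G-x\|$. This gives the first two bounds. For each $u$, we have

$$\sum_v|x_{uv}-C_{uv}|\ge\sum_v(1-x_{uv})-s_C(u)\ge L-s_C(u).$$

Thus $\delta(C)\le2\|x-C\|\le 8\lambda$. □

## 3 Simple Gap Instances for the Original Relaxation

We first determine how far the dominance assumption can be weakened in an analysis against (1).

**Theorem 1.** *For fixed $M>0$, the integrality gap of (1) on $M$-positive edge dominant graphs is bounded independently of $n$ and $L$ if and only if $M>1/2$.*

*Proof.* Let $G_0$ be a partition with cluster sizes $L-1,L,L$, where $L\ge3$. By Dirac's theorem its negative edges contain a Hamilton cycle. Make the edges of this cycle positive to obtain $G$. All positive degrees in $G$ are at least $L$ and all negative degrees are below $2L$, so $G$ is $1/2$-positive edge dominant. By Lemma 2, $\mathrm{OPT}(G)\ge L(L-1)-n$.

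Let $P$ merge the first two clusters of $G_0$. The point $x=(1-1/L)G_0+P/L$ satisfies (1), and $\|G-x\|\le n+L-1<4L$. So the gap is $\Omega(n)$ for every $M\le1/2$.

Now let $M>1/2$ and $\varepsilon=M/(M+1)-1/3\in(0,2/3)$. Take $C$ and $\lambda$ from Lemma 3 for an optimal $x$. Let $W$ be the union of the clusters of $C$ of size at most $n/3$. Each vertex of $W$ lies in at least $(1/3+\varepsilon)(n-1)-(n/3-1)\ge\varepsilon n$ disagreements of $C$. Hence $n|W|\le6\lambda/\varepsilon$.

At most two clusters lie outside $W$. If there is at most one, replace $C$ by the single cluster $V$. This changes at most $n|W|$ pairs.

Otherwise call them $A$ and $B$, with $|A|\le|B|$, and put $r=\max\{L-|A|,0\}$. Then $rn/3\le\delta(C)\le8\lambda$. Add $W$ to $B$, and move $r$ vertices from this cluster to $A$. The result is feasible because $\max\{|A|,L\}\le n/2$, and at most $n(|W|+r)$ pairs have changed. In both cases $\mathrm{OPT}(G)\le(27+6/\varepsilon)\lambda$. □

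With more clusters, the gap survives the Lasserre hierarchy.

**Theorem 2.** *Let $\mathcal A$ consist of the constraints of (1). For every $t\ge 0$, $L>2k$ and $n=(k+1)L-1$, there is a $1/(2k)$-positive edge dominant graph on which the level-$t$ relaxation has gap at least $L/(8k^3)=\Omega(n/(t+1)^8)$.*

*Proof.* Let $G$ be a partition with a cluster $A_0$ of size $L-1$ and clusters $A_1,\dots,A_k$ of size $L$. Its dominance ratio is at least $(L-2)/(kL)\ge1/(2k)$.

For $z\in\{0,1\}^k$, let $P_z$ merge $A_0$ with all $A_i$ that have $z_i=1$. Put $q=2k/(L-1)$. Let $\mu$ return $P_0=G$ with probability $1-q$, and otherwise return $P_z$ with $z\sim\nu$.

The only constraints that fail on the support are the size constraints for $u\in A_0$. They read $g=L\sum_iz_i-1\ge0$. Each coordinate of $P_z$ has degree at most 2 in $z$, so $p^2$ has degree at most $4t$ in $z$. By Lemma 1,

$$\mathbb E_\mu[gp^2]\ge-p(P_0)^2+q(L-1)\,\mathbb E_\nu[p(P_z)^2]\ge0 .$$

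Thus $\mathrm{Las}_t(\mathcal A,G)\le qk^2L^2$, while $\mathrm{OPT}(G)\ge L(L-1)$ by Lemma 2. □

## 4 Gap Instances for Every Small Valid System

Theorem 2 concerns one particular system. To defeat an unknown system, we construct exponentially many instances and choose one on which none of its inequalities helps.

Let $w$ be the largest multiple of 8 with $2w^{12}\le n$, and put

$$K=w^3,\qquad m=L=w^4 .$$

Until Theorem 3, assume that $w\ge c_0k^{18}$ for a sufficiently large absolute constant $c_0$. Divide $V$ into

- $m$ single vertices, called *tokens* and indexed by $[m]$;
- a block $A_0$ of size $L-1-m/2$;
- blocks $A_1,\dots,A_k$ and $B_1,\dots,B_m$ of size $L$;
- blocks $H_1,\dots,H_m$ of size at least $L^2$.

This requires at most $2L^3\le n$ vertices, and $H_1$ absorbs the remaining ones. We also divide the tokens into $K$ fixed *groups* of size $w$.

A *state of type $(X,z)$*, where $X\subseteq[m]$ and $z\in\{0,1\}^k$, is a partition of the following form. One cluster consists of $A_0$, the tokens in $X$, and the blocks $A_i$ with $z_i=1$. Each other block has a cluster of its own, and each token $j\notin X$ joins either $B_j$ or $H_j$. A state is feasible exactly when $|X|>m/2$ or $z\ne0$.

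For $T\subseteq[m]$ with $|T|=m/2$, the instance $G_T$ is the state of type $(T,0)$ in which every $j\notin T$ joins $H_j$. By Lemma 2,

$$\mathrm{OPT}(G_T)\ge L(L-1). \tag{3}$$

**Lemma 4.** *For every $g$ in a valid system there is a polynomial $F_g(X,z)$ of degree at most 2 with the following properties. At each state of type $(X,z)$ we have $g\ge F_g(X,z)$. If $|X|>m/2$ or $z\neq0$, then $F_g(X,z)\ge0$.*

*Proof.* Let $F_g(X,z)$ be the minimum of $g$ over the states of type $(X,z)$. Both inequalities are immediate, so only the degree is in question.

Consider a pair that does not join a token $j$ to $B_j\cup H_j$. The indicator that its vertices lie together is a constant or one of $X_j$, $z_i$, $X_jX_{j'}$, $X_jz_i$, $z_iz_{i'}$. So $g$ equals a polynomial $g^\circ(X,z)$ of degree at most 2, plus one term for each $j\notin X$. That term is a constant $\alpha_j$ or $\alpha'_j$, according as $j$ joins $B_j$ or $H_j$. Therefore

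$$F_g=g^\circ+\sum_j(1-X_j)\min\{\alpha_j,\alpha'_j\}.\qquad □$$

Subsection 4.1 chooses $T$ so that each $F_g(\cdot,0)$ that is negative at $T$ varies greatly over the subsets of $T$. Subsection 4.2 shows that a square of low degree cannot hide such variation. Subsection 4.3 turns the variation into positive slack at feasible states.

### 4.1 Choosing the Instance

Write $\partial_jf(X)=f(X\cup\{j\})-f(X\setminus\{j\})$. If $f$ has degree at most 2, then $\partial_i\partial_jf$ is a constant for $i\ne j$.

**Lemma 5.** *Let $\mathcal F$ be a set of at most $e^{w/64}$ polynomials of degree at most 2 on $\{0,1\}^m$, each nonnegative on all sets of size $m/2+1$. There is a set $T$ of size $m/2$ such that every $f\in\mathcal F$ with $f(T)=-\Delta<0$ satisfies one of the following.*

*(a) The set $T$ contains $K/16$ disjoint pairs $\{i,j\}$ with $|\partial_i\partial_jf|\ge\Delta/(4w)$.*

*(b) For at least half of the groups $J$, there are $w/8$ tokens $j\in T\cap J$ such that $\partial_jf(X)\ge\Delta/2$ for all $X$ with $X\setminus J=T\setminus J$.*

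*Proof.* Fix $f\in\mathcal F$, and break all ties below by index. For a group $J$, let $\beta(J)$ be the maximum of $|\partial_i\partial_jf|$ over pairs in $J$, and let $e(J)$ be a pair that attains it. Call the $K/2$ groups with the largest $\beta(J)$ *upper*, and the others *lower*.

Given $T\subseteq[m]$, let the *top half* of $J$ consist of the $w/2$ tokens $j\in J$ with the largest values of $\partial_jf(T\setminus J)$. It does not depend on $T\cap J$. Call $T$ *typical* for $f$ if

(i) $e(J)\subseteq T$ for at least $K/16$ upper groups $J$, and

(ii) in every group, $T$ contains at least $w/8$ tokens of the top half and omits at least one token of the other half.

Let $T$ be a uniform subset of $[m]$. The count in (i) is binomial with mean $K/8$. Given $T\setminus J$, the number of tokens of $T$ in the top half of $J$ is binomial with mean $w/4$. By the Chernoff bound, $T$ fails to be typical with probability at most

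$$e^{-K/64}+K\left(e^{-w/32}+2^{-w/2}\right)\le3Ke^{-w/32}.$$

For large $w$ we have $3Ke^{-w/64}<1/(m+1)\le\Pr[\,|T|=m/2\,]$. So some $T$ of size $m/2$ is typical for all $f\in\mathcal F$.

Suppose that $f(T)=-\Delta<0$. If every upper group has $\beta(J)\ge\Delta/(4w)$, then (i) gives (a).

Otherwise every lower group $J$ has $\beta(J)<\Delta/(4w)$. For such a group, for $j\in J$, and for every $X$ with $X\setminus J=T\setminus J$,

$$|\partial_jf(X)-\partial_jf(T\setminus J)|\le w\beta(J)\le\Delta/4. \tag{4}$$

By (ii), some $j'\in J\setminus T$ lies outside the top half. Since $f(T\cup\{j'\})\ge0$, we have $\partial_{j'}f(T)\ge\Delta$. By (4), $\partial_{j'}f(T\setminus J)\ge3\Delta/4$. The same bound then holds for every $j$ in the top half, and (4) gives $\partial_jf(X)\ge\Delta/2$. At least $w/8$ of these tokens lie in $T$, which proves (b). □

### 4.2 Multiplying by Squares

For a set $S$ of one or two coordinates, let $\partial_S$ be the corresponding first or second difference.

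**Lemma 6.** *Let the coordinates of $Y\in\{0,1\}^U$ be independently 1 with probability $\rho\in[1/(2k),1/2]$. Let $f$ have degree at most 2, and let $\eta>0$. Suppose that there are $h\ge10^4k^3$ disjoint sets $S\subseteq U$ of size 1 or 2, for each of which either $\partial_Sf\ge\eta$ everywhere or $\partial_Sf\le-\eta$ everywhere. Then every $p$ of degree at most $k$ satisfies*

$$\mathbb E\big[|f|p^2\big]\ge c_1\,\eta\sqrt h\,k^{-5}\;\mathbb E[p^2],$$

*where $c_1>0$ is an absolute constant.*

*Proof.* We use the orthonormal basis $\chi_S=\prod_{j\in S}\big((Y_j-\rho)/\sqrt{\rho(1-\rho)}\big)$. We also use hypercontractivity [18, Theorem 10.21] in the following form: under this measure, every $\phi$ of degree at most 2 satisfies $\mathbb E\phi^4\le81\rho^{-2}(\mathbb E\phi^2)^2$.

Put

$$R=10^4k^3,\qquad \ell=\lfloor h/R\rfloor,\qquad \tau=\frac{\eta\rho\sqrt\ell}{4},\qquad\gamma=\frac1{576k^2}.$$

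Form $R$ disjoint sets $I_1,\dots,I_R$, each a union of $\ell$ of the given sets.

Let $I$ be one of them, and fix the coordinates outside $I$ arbitrarily. Write $\mathbb E_I$ for expectation over the coordinates in $I$. For each given set $S\subseteq I$, the coefficient of $\chi_S$ in the restricted function is $(\rho(1-\rho))^{|S|/2}\,\mathbb E_I[\partial_Sf]$. Its absolute value is at least $\eta\rho/2$, so $\mathbb E_If^2\ge4\tau^2$. The Paley–Zygmund inequality, applied to $f^2$, gives

$$\Pr\nolimits_I\big[\,|f|\ge\tau\,\big]\ge\frac9{16}\cdot\frac{\rho^2}{81}\ge\gamma. \tag{5}$$

Each basis function that occurs in $p$ involves at most $k$ of the sets $I_1,\dots,I_R$. So we can choose $I$ among them such that $p_0=\mathbb E_Ip$ and $p_1=p-p_0$ satisfy

$$\|p_1\|_2^2\le\frac kR\|p\|_2^2\le\frac\gamma{16}\|p\|_2^2 .$$

In particular, $\|p_0\|_2\ge\frac34\|p\|_2$.

Let $Z$ be the indicator of the event $|f|\ge\tau$. Since $p_0$ does not depend on the coordinates in $I$, (5) gives $\|Zp_0\|_2\ge\sqrt\gamma\,\|p_0\|_2$. Hence

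$$\|Zp\|_2\ge\sqrt\gamma\,\|p_0\|_2-\|p_1\|_2\ge\tfrac12\sqrt\gamma\,\|p\|_2 .$$

It follows that $\mathbb E[|f|p^2]\ge(\tau\gamma/4)\,\mathbb E[p^2]$. Finally, $\ell\ge h/(2R)$ and $\rho\ge1/(2k)$ give $\tau\gamma=\Omega(\eta\sqrt h\,k^{-9/2})$. □

### 4.3 The Fractional Solution

Let $\mathcal A$ be a valid system with $|\mathcal A|\le e^{w/64}$. Apply Lemma 5 to the polynomials $F_g(\cdot,0)$, $g\in\mathcal A$, and fix the resulting set $T$.

For $Y\subseteq T$, let $P_{Y,z}$ be the state of type $(T\setminus Y,z)$ in which each $j\in Y$ joins $B_j$ and each $j\notin T$ joins $H_j$. Thus $P_{\emptyset,0}=G_T$.

Define a distribution $\mathcal D$ on subsets of $T$ as follows. With probability $1/2$ let $U=T$, and otherwise let $U=T\cap J$ for a uniform group $J$. Then draw $Y\subseteq U$ from $\pi_U$. Put

$$q=\frac{256k^7}{c_1\sqrt w},$$

which is at most 1 by our assumption on $w$. The distribution $\mu$ returns $G_T$ with probability $1-q$. Otherwise it returns $P_{Y,z}$ for independent $Y\sim\mathcal D$ and $z\sim\nu$.

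**Lemma 7.** *The distribution $\mu$ satisfies (2), and $\mathbb E_\mu\|G_T-x\|\le qk^2L^2$.*

*Proof.* In passing from $G_T$ to $P_{Y,z}$, each token of $Y$ changes at most $2L$ pairs, and the merging changes at most $\binom{k+1}2L^2$ pairs. Since $|Y|\le L$ and $k\ge16$, the total is at most $k^2L^2$. This proves the cost bound.

Fix $g\in\mathcal A$ and $p$ of degree at most $t$. Write $F=F_g$, $f=F(\cdot,0)$ and $p(Y,z)=p(P_{Y,z})$. Each coordinate of $P_{Y,z}$ has degree at most 2 in $(Y,z)$, so $p(Y,z)$ has degree at most $2t$.

By Lemma 4, it suffices to prove that $\mathbb E_\mu[Fp^2]\ge0$. If $f(T)\ge0$, then $F$ is nonnegative on the support of $\mu$. So let $f(T)=-\Delta<0$.

In case (a) of Lemma 5, call the choice $U=T$ good. In case (b), call the choice $U=T\cap J$ good for each group $J$ provided there. In either case $\mathcal D$ makes a good choice with probability at least $1/4$.

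For a good $U$, Lemma 6 applies to the function $Y\mapsto f(T\setminus Y)$ on $\{0,1\}^U$. The parameters $(\eta,h)$ are $(\Delta/(4w),K/16)$ in case (a) and $(\Delta/2,w/8)$ in case (b). In both cases $h\ge10^4k^3$ and $\eta\sqrt h\ge\Delta\sqrt w/16$. Average over the $k$ values of $\rho$, and then apply Lemma 1 to $p(Y,0)^2$:

$$
\mathbb E_{\pi_U}\big[|f(T\setminus Y)|\,p(Y,0)^2\big]\ge\frac{c_1\Delta\sqrt w}{16k^5}\,\mathbb E_{\pi_U}\big[p(Y,0)^2\big]\ge\frac{c_1\Delta\sqrt w}{32k^6}\,p(\emptyset,0)^2. \tag{6}
$$

Next fix $Y$. The polynomial $z\mapsto F(T\setminus Y,z)\,p(Y,z)^2$ has degree at most $4t+2=D$, and it is nonnegative for $z\ne0$. Lemma 1 gives

$$
\mathbb E_\nu\big[F(T\setminus Y,z)\,p(Y,z)^2\big]\ge\frac1{2k}\,|f(T\setminus Y)|\,p(Y,0)^2. \tag{7}
$$

By (6) and (7),

$$\mathbb E_{\mathcal D\times\nu}[Fp^2]\ge\frac{c_1\Delta\sqrt w}{256k^7}\,p(\emptyset,0)^2=\frac\Delta q\,p(\emptyset,0)^2 .$$

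Therefore $\mathbb E_\mu[Fp^2]\ge-(1-q)\Delta\,p(\emptyset,0)^2+\Delta\,p(\emptyset,0)^2\ge0$. □

Lemma 7 and (3) yield the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some $L=\Theta(n^{1/3})$ has the following property. For every valid system $\mathcal A$ for $(n,L)$ with $|\mathcal A|\le\exp(cn^{1/12})$ and every $t\ge0$, the level-$t$ Lasserre relaxation of $\mathcal A$ has integrality gap at least*

$$\frac{c\,n^{1/24}}{(t+1)^{18}} .$$

*Proof.* We have $w=\Theta(n^{1/12})$ and $k=\Theta((t+1)^2)$, and $L=w^4$ depends only on $n$. Take $c$ small enough. Then $|\mathcal A|\le e^{w/64}$. If $w<c_0k^{18}$, the claimed bound is at most 1 and holds trivially. Otherwise the gap on $G_T$ is at least $L(L-1)/(qk^2L^2)\ge c_1\sqrt w/(512k^9)$. □

Since $\mu$ is supported on partitions, inequalities that hold for all partitions need not be counted in $|\mathcal A|$. The theorem therefore remains true if a complete linear description of ordinary correlation clustering is added for free.

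## 5 A Compact Relaxation with Additional Variables

We now give each vertex a variable for every possible size of its cluster. Let $\mathcal Q$ be the polytope of points $(x,e,y)$ in which $x$ satisfies the constraints of (1) and, for $u,v\in V$ and $L\le s\le n$,

$$
\sum_se_{us}=1,\qquad 0\le y_{uvs}\le e_{us},\qquad\sum_vy_{uvs}=s\,e_{us},\qquad\sum_sy_{uvs}=1-x_{uv}.
$$

A feasible partition gives a point of $\mathcal Q$. There $e_{us}$ indicates that the cluster of $u$ has size $s$, and $y_{uvs}=e_{us}(1-x_{uv})$. At this point

$$\kappa_\theta=\sum_u\sum_{s\le\theta}\frac{e_{us}}s$$

is the number of clusters of size at most $\theta$, and so is an integer. Hence the point lies in

$$\mathcal Q^*=\bigcap_{\theta=1}^n\operatorname{conv}\bigcup_{j=0}^n\big(\mathcal Q\cap\{\kappa_\theta=j\}\big).$$

By Balas [2], the convex hull of a union of polytopes is the projection of a polyhedron of size linear in their total size. So minimizing $\|G-x\|$ over $\mathcal Q^*$ is an LP of polynomial size, whose constraints depend only on $n$ and $L$. Bienstock [4] used disjunctions in a similar way to reduce the gap for knapsack.

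**Lemma 8.** *For every partition $C$ there is a partition $C'$ with at most one deficient cluster and $\|C-C'\|\le4\delta(C)$.*

*Proof.* Sort the deficient clusters by decreasing size, and write their total size as $\ell L+r$ with $0\le r<L$. Move vertices among them so that the first $\ell$ have size $L$, the next has size $r$, and the rest are empty. Each cluster only gains or only loses vertices, and those that gain precede those that lose.

A deficient cluster of size $s$ contributes $s(L-s)$ to $\delta(C)$. If every gaining cluster has $s\ge L/2$, each gains at most $L-s\le2s(L-s)/L$ vertices. Otherwise every losing cluster has $s<L/2$, and each loses at most $s\le2s(L-s)/L$ vertices. So at most $2\delta(C)/L$ vertices move, and each changes at most $2L$ pairs. □

**Lemma 9.** *If $C$ has at most one deficient cluster and $(x,e,y)\in\mathcal Q^*$, then $\mathrm{OPT}(C)\le76\|x-C\|$.*

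*Proof.* We may assume that $C$ has a deficient cluster $A$, of size $a=L-r$. The *surplus* of any other cluster is its size minus $L$. Let $N$ be the least integer such that the other clusters of size at most $N$ have total surplus at least $r$. Put $N=\infty$ if there is no such integer.

Let $\kappa$ be the number of clusters of size below $N$, including $A$, and let $S$ be their union. These clusters have size below $2L$, and $r'=\kappa L-|S|$ satisfies $1\le r'\le r$. If $N=\infty$, then $S=V$ and $\kappa\ge2$.

There are two ways to make $C$ feasible.

- *Merging* $A$ with another cluster costs at most $aN$. It also costs at most $2aL$ if $\kappa\ge2$.
- If $N<\infty$, *filling* moves into $A$ the $r-r'$ surplus vertices of $S$ and $r'$ surplus vertices from clusters of size $N$. It costs at most $3Lr+2Nr'$.

Let $\theta=\lfloor N/2\rfloor$ if $N<\infty$, and $\theta=n$ otherwise. Since $\|x-C\|$ is affine on the cube, we may replace $(x,e,y)$ by a point of $\mathcal Q$ with integral $\kappa_\theta$, without increasing $\|x-C\|$.

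Let $\sigma_u$ be a random variable equal to $s$ with probability $e_{us}$, and put $\Lambda=\sum_u\mathbb E|\sigma_u-s_C(u)|$. For every $u$,

$$\sum_v|x_{uv}-C_{uv}|=\sum_s\Big[\sum_{v\in C(u)}(e_{us}-y_{uvs})+\sum_{v\notin C(u)}y_{uvs}\Big].$$

The two inner sums are nonnegative, and their difference is $e_{us}(s_C(u)-s)$. Hence $\Lambda\le2\|x-C\|$, and it suffices to show that $\mathrm{OPT}(C)\le38\Lambda$.

The vertices of $A$ give $\Lambda\ge ar$. If $N\le8L$, one of the two repairs costs at most $19L\min\{a,r\}\le38ar$. So let $N>8L$.

If $\kappa_\theta\ge\kappa$, then $\sum_u\Pr[\sigma_u\le\theta]\ge L\kappa_\theta\ge|S|+r'$. The vertices outside $S$ contribute at least $r'$ to this sum, and they have $s_C(u)\ge N$. Thus

$$\kappa_\theta\ge\kappa\quad\Longrightarrow\quad N<\infty\ \text{ and }\ \Lambda\ge r'N/2. \tag{8}$$

*Case 1: $\kappa=1$.* Here $r'=r$ and $N<\infty$. If $\kappa_\theta\ge1$, filling costs at most $3Nr\le6\Lambda$ by (8). If $\kappa_\theta=0$, then $\sigma_u>N/2$ for all $u$. So $\Lambda\ge a(N/2-L)\ge aN/4$, and merging costs at most $4\Lambda$.

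*Case 2: $\kappa\ge2$.* If $r\ge L/2$, merging costs at most $4ar\le4\Lambda$. So let $a>L/2$. If $\kappa_\theta\ge\kappa$, filling costs at most $6ar+2Nr'\le10\Lambda$ by (8).

It remains to treat $\kappa_\theta\le\kappa-1$. Put $\varphi(s)=1/s$ for $s\le\theta$, and $\varphi(s)=0$ otherwise. For $u\in S$ we have $L/2<s_C(u)<2L$. Hence, for $L\le s\le n$,

$$\frac1{s_C(u)}-\varphi(s)\le\frac{2\,|s-s_C(u)|}{L^2}.$$

For $s\le\theta$ this follows from $s\cdot s_C(u)\ge L^2/2$, and for $s>\theta$ it follows from $s>4L$. Taking $s=\sigma_u$ and summing the expectations over $u\in S$ gives $1\le\kappa-\kappa_\theta\le2\Lambda/L^2$. So merging costs at most $2L^2\le4\Lambda$. □

Lemmas 3, 8 and 9 together bound the gap.

**Theorem 4.** *For all $n$ and $L\le n/2$, the polynomial-size relaxation $\mathcal Q^*$ has integrality gap at most 2771 on labelled complete graphs.*

*Proof.* Let $(x,e,y)\in\mathcal Q^*$ and $\lambda=\|G-x\|$. Take $C$ from Lemma 3 and $C'$ from Lemma 8. Then $\|C-C'\|\le32\lambda$ and $\|x-C'\|\le36\lambda$. By Lemma 9,

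$$\mathrm{OPT}(G)\le\|G-C\|+\|C-C'\|+\mathrm{OPT}(C')\le(3+32+76\cdot36)\lambda=2771\lambda.\qquad □$$

## 6 Discussions

Without size bounds, $O(n^3)$ inequalities in the pair variables give a gap of at most 2.06. With a lower bound on the sizes, any polynomial number of label-independent inequalities in these variables leaves a polynomial gap, even after $n^{\Omega(1)}$ Lasserre rounds. Theorem 4 shows that the obstacle lies in the choice of variables, and our results make no claim of computational hardness. We have not optimized the exponents or the constants. Two questions remain.

- For fixed $t$, Theorem 2 gives a linear gap for (1), whereas Theorem 3 gives $\Omega(n^{1/24})$ for arbitrary systems. What is the smallest gap of a valid system of polynomial size?
- The proof of Lemma 4 uses that the inequalities are linear. Can polynomially many valid polynomial inequalities of constant degree, chosen independently of the labels, give a constant gap?
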